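# Least sensitive costs for optimal transport in data recoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recoding method of Garès and Omer, a single cost matrix couples two categorical outcomes at every value of the covariates, and an $L^1$ penalty is added to make the couplings vary slowly. We ask how much of this smoothing can be obtained from the choice of the cost alone. For outcomes with $m\le M$ modalities, let $\Lambda^*(m,M)$ be the least $L^1$ Lipschitz constant of the map from marginals to the optimal plan, over all generic costs. The classical bound is of order $m$. We construct a cost showing that $\Lambda^*(m,m)\le 2^{O(\sqrt{\log m\log\log m})}$, and we prove that $\Lambda^*(m,M)=m^{o(1)}$ if and only if $\log M=m^{o(1)}$. In contrast, every generic cost of bounded rank has a Lipschitz constant polynomial in $m$. This applies to the cost of Garès and Omer whenever it is generic and the covariates have a bounded total number of modalities. Finally, if the cost may be tuned to the data and $M$ is polynomial in $m$, the worst-case amplification of the penalty is of order $\log m$.

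**Keywords.** Variable recoding; Optimal transportation; Sensitivity analysis; Total variation; Monge matrices; Ramsey theory.

## 1 Introduction

When two databases record the same outcome on different scales $Y$ and $Z$, merging them requires a joint distribution that is never observed. The data only give the distributions of $Y$ and of $Z$ conditionally on common covariates $X$. A recoding method must therefore select one coupling of these distributions for each value of $X$.

Garès and Omer [9] make this selection by optimal transportation (OT). Their model JOINT uses the same cost matrix at every value of $X$. Close covariates should receive close couplings, so their second model, R-JOINT, also penalizes the $L^1$ variation of the coupling on a graph of covariates. There is a good reason to do so. With $m$ modalities, a change in the marginals can be amplified by a factor of order $m$ in the optimal plan.

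This factor depends on the cost, which is a modeling choice. Our aim is to find out whether a well chosen cost can do the work of the penalty. Stability is usually studied for a given cost, and we are not aware of any work that minimizes over costs. We consider generic costs, for which the optimal plan is always unique. We call *sensitivity* the largest amplification factor over all marginals.

Our main contribution is a characterization of the sizes for which polynomial sensitivity can be avoided. If the outcomes have $m\le M$ modalities, a generic cost with sensitivity $m^{o(1)}$ exists exactly when $\log M=m^{o(1)}$. For $M=m$, our construction has sensitivity $2^{O(\sqrt{\log m\log\log m})}$, with no regularization and no relaxation of the marginals.

The proof of the converse also shows that a generic cost of rank $r$ has sensitivity at least $\frac14m^{\kappa/(r\log(r+1))}$, for an absolute constant $\kappa>0$. With the Hamming distance, the rank of the cost of [9] is at most the total number of modalities of the covariates. We then show that a logarithmic amplification remains in the worst case, even if the cost is chosen after seeing the data.

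Section 2 states the problem and reduces it to a question on paths. Section 3 reviews earlier work. The construction is given in Section 4 and the polynomial lower bounds in Section 5. Section 6 treats costs tuned to the data.

## 2 Definition of the problem and notations

### 2.1 Sensitivity of a cost

Let $\mathcal Y$ and $\mathcal Z$ be the sets of modalities, with $2\le m=|\mathcal Y|\le M=|\mathcal Z|$. Their elements are called *rows* and *columns*. They are the vertices of a complete bipartite graph with edges $yz$. Logarithms are in base 2, and $e_v$ is the unit vector of vertex $v$.

A cost $c\in\mathbb R^{\mathcal Y\times\mathcal Z}$ is *generic* if its alternating sum around every cycle is nonzero. This excludes finitely many hyperplanes. **All costs below are generic.** Let $b=(p,q)$ be a pair of nonnegative marginals with equal total mass. We write $\gamma_c(b)$ for the plan with these marginals that minimizes $\langle c,\gamma\rangle$. We set

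$$
\Lambda(c)=\sup_{b\ne b'}\frac{\|\gamma_c(b)-\gamma_c(b')\|_1}{\|b-b'\|_1},\qquad \Lambda^*(m,M)=\min_c\Lambda(c),
$$

where $b$ and $b'$ range over pairs of probability vectors.

An *instance* is a finite graph $(\mathcal X,E)$ with nonnegative weights $w$ and a pair of probability vectors $b_x=(p_x,q_x)$ at each $x\in\mathcal X$. In data recoding, these are the conditional distributions of $Y$ and $Z$. JOINT separates over $x$ and returns the conditional plans $\gamma_c(b_x)$. The penalty of R-JOINT is $\sum_{xx'\in E}w_{xx'}\|\gamma_x-\gamma_{x'}\|_1$. We denote by $V_c$ its value at the solution of JOINT, and we assume that

$$
V_0=\sum_{xx'\in E}w_{xx'}\|b_x-b_{x'}\|_1>0 .
$$

Any plans with marginals $b_x$ have penalty at least $V_0/2$, and the product plans $p_x\otimes q_x$ have penalty at most $V_0$. Up to a factor 2, the ratio $V_c/V_0$ thus compares JOINT with the smoothest feasible solution. Its supremum over instances, with $c$ held fixed, is $\Lambda(c)$.

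### 2.2 Tight paths

A set $F$ of edges is *tight* if there are potentials $u$ such that $u_y+u_z\le c_{yz}$ for all $y,z$, with equality on $F$. It is enough to find potentials on the vertices of $F$, since the others can be taken very negative. In particular, a set that is tight for a submatrix is tight for $c$.

By linear programming duality, a plan is optimal if and only if its support is tight. By genericity, tight sets are forests. A plan supported on a forest is determined by its marginals, so $\gamma_c(b)$ is unique. Every tight set extends to a tight spanning tree: shift the potentials of a component until a new edge reaches equality, and repeat. We write $d_T$ for the distance in a tree $T$.

**Proposition 1.** *If $D(c)$ is the largest number of edges of a tight path, then $\Lambda(c)=\lfloor D(c)/2\rfloor$.*

*Proof.* For a tight spanning tree $T$, let $\Gamma_T(b)$ be the unique real matrix supported on $T$ with marginals $b$. It is linear in $b$, and it equals $\gamma_c(b)$ whenever it is nonnegative. Hence $\gamma_c$ is continuous and piecewise linear. If $v$ and $v'$ are on the same side, $\Gamma_T(e_v-e_{v'})$ alternates between $1$ and $-1$ on the path joining them. Its norm is $d_T(v,v')$.

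Write $b'-b=\sum\theta_{vv'}(e_v-e_{v'})$ over such pairs, with $\theta\ge0$ and $\sum\theta_{vv'}=\|b'-b\|_1/2$. Let $T(t)$ be a tight spanning tree supporting $\gamma_c(b+t(b'-b))$, chosen piecewise constant in $t$. Then

$$
\|\gamma_c(b')-\gamma_c(b)\|_1\le\sum\theta_{vv'}\int_0^1d_{T(t)}(v,v')\,dt. \tag{1}
$$

These distances are even, which gives the upper bound.

Conversely, take a tight path with $2k$ edges. The uniform distributions on its odd edges and on its even edges are optimal plans at distance 2. Their marginals are at distance $2/k$. ∎

## 3 State of the art on the sensitivity of transport plans

Lipschitz dependence of a linear program on its right-hand side is classical [4, 11]. Here Proposition 1 gives $1\le\Lambda(c)\le m$. A Monge cost, such as a strictly convex function of the difference of two scores, has a tight staircase path [12], so that $\Lambda(c)\ge m-1$. Recent stability estimates concern prescribed costs, for unregularized plans [7] or for regularized ones [10].

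The closest work is that of Berger, Kuszmaul, Polak, Tidor and Wein [1]. They assign $w$ unit workers to a multiset of tasks of $t$ types, and count the workers that move when one task changes. They obtain three bounds:

- $O(\log w\log(wt))$ moves in the worst case, by repeated hashing into bins;
- $O(\log w)$ expected moves, with a random greedy rule;
- a lower bound of $w$ moves when $t$ is a tower of height of order $w$, by Ramsey theory.

Kuszmaul [13] proves a lower bound in this setting that is logarithmic up to lower-order factors.

The hashing rule of [1] matches one pair per bin and per round. It is not designed to minimize a cost, and its guarantee depends on the number of unit masses. It therefore gives no bound on $\Lambda^*$. We borrow from it the idea of successive hashing rounds. To handle arbitrary masses with a true cost, we solve a full transport problem in each bin, recursively. Section 6 adapts the random greedy analysis of [1] to arbitrary masses.

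For lower bounds, the standard tool is the Erdős–Szekeres theorem [6]. Its iteration yields a Monge submatrix, and hence a tight path, of size of order $\min(m,\sqrt{\log\log M})$. We apply it only to a bounded number of blocks at a time, and obtain a power of $\min(m,\log M)$.

## 4 Construction of a cost with small sensitivity

### 4.1 Costs defined by an order

Given a linear order on the edges, the associated *greedy cost* gives the value $-2^{-k}$ to the $k$-th edge. In a signed sum of distinct entries, the earliest edge determines the sign, so this cost is generic. Such costs define the pulling triangulations of a product of simplices [5].

A *chord* of a path is an edge joining two of its vertices that are not consecutive. We call a path $v_0\dots v_\ell$ a *chain* if its edges come in increasing order and every chord $v_iv_j$, $i<j$, comes after $v_iv_{i+1}$. Subpaths of chains are chains.

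**Lemma 1.** *For a greedy cost, every tight path is the union of at most two chains.*

*Proof.* Take a subpath with edges $g_1,\dots,g_{2s+1}$, $s\ge1$, and let $f$ be the chord joining its ends. The potentials give

$$
c_f-c_{g_1}+c_{g_2}-\dots-c_{g_{2s+1}}\ge0 .
$$

So the earliest of these edges is some $g_i$ with $i$ odd.

With $s=1$, this shows that no edge of the path comes before both of its neighbors. The ranks along the path therefore increase and then decrease. Cut the path into these two parts, and read each in increasing order. On a subpath of either part, the earliest edge above can only be $g_1$, so $f$ comes after $g_1$. ∎

The condition on chords is essential. When $M=m$, every order has increasing paths of length $m^{1-o(1)}$ [2].

### 4.2 An order without long chains

Set $R=\lceil\log(mM)\rceil$, so that $R\ge2$. The fibers of a map are called its *bins*. A map *separates* two sets if no bin meets both.

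**Lemma 2.** *Let $K\ge2$ and $s\ge1$ be integers. Let $I$ be a set of at most $Ks$ rows and $J$ a set of columns. There are maps $\phi_1,\dots,\phi_R:I\cup J\to\{1,\dots,K\}$ such that:*

1. *every bin contains at most $s$ rows;*
2. *no set of $K$ rows is separated from a set of $K$ columns by all the maps.*

*Proof.* Draw the maps independently. On $I$, use the first coordinate of a uniform random injection into $\{1,\dots,K\}\times\{1,\dots,s\}$. On $J$, use independent uniform values. Property 1 holds by construction.

Fix $K$ rows and $K$ columns. A map separates them only if, for some $A\subseteq\{1,\dots,K\}$, it sends these rows into $A$ and these columns outside $A$. With $\theta=|A|/K$, this has probability at most $\theta^K(1-\theta)^K\le4^{-K}$. So one map separates them with probability at most $2^{-K}$. All the maps do so with probability at most $2^{-KR}\le(mM)^{-K}$. There are fewer than $(mM)^K$ choices of the two sets. ∎

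Fix integers $K_1\ge1$ and $K_2,K_3,\ldots\ge2$.

> **Algorithm 1:** $\mathrm{Order}_h(I,J)$, an order on $I\times J$ when $|I|\le K_1\cdots K_h$.
>
> 1. If $h=1$, return any order.
> 2. Take $\phi_1,\dots,\phi_R$ from Lemma 2, with $K=K_h$ and $s=K_1\cdots K_{h-1}$.
> 3. In stage $k=1,\dots,R$, go through the bins $I'\cup J'$ of $\phi_k$. For each bin, list the edges of $I'\times J'$ according to $\mathrm{Order}_{h-1}(I',J')$, skipping those already listed.
> 4. In stage $R+1$, list the remaining edges in any order.

**Proposition 2.** *Every chain of $\mathrm{Order}_h(I,J)$ has at most $\ell_h=2\sum_{j=1}^hK_jR^{h-j}$ edges.*

*Proof.* A path with at most $K_1$ rows has at most $2K_1$ edges, which settles $h=1$. For $h>1$, a chain visits the stages in increasing order. It splits into at most $R+1$ subchains, each with all its edges in one stage.

A subchain of stage $k\le R$ lies in one bin of $\phi_k$. Its chords lie in that bin, so they are listed at stage $k$ at the latest. Each chord comes after an edge of the subchain, so it is listed exactly at stage $k$. None of these edges or chords was skipped. The subchain is therefore a chain for the order of the bin, and it has at most $\ell_{h-1}$ edges.

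The chords of a subchain of stage $R+1$ also belong to stage $R+1$. Its rows are thus separated from its columns by every $\phi_k$. By Lemma 2, it has fewer than $K_h$ rows or fewer than $K_h$ columns, hence fewer than $2K_h$ edges.

The total is at most $R\ell_{h-1}+2K_h=\ell_h$. ∎

**Theorem 1.** *For $2\le m\le M$,*

$$
\Lambda^*(m,M)\le4(1+L)\,2^{L},\qquad\text{where } L=\sqrt{2\log m\cdot\log\lceil\log(mM)\rceil}.
$$

*Proof.* Let $\tau=\log m/\log R$, and choose the integer $h\ge1$ with $h(h-1)/2\le\tau<h(h+1)/2$. Set

$$
a=\lceil R^{\tau/h-(h-1)/2}\rceil,\qquad K_j=aR^{j-1}.
$$

Then $K_1\cdots K_h\ge R^\tau=m$. The exponent in the definition of $a$ is nonnegative, so rounding costs at most a factor 2. Let $c$ be the greedy cost of $\mathrm{Order}_h(\mathcal Y,\mathcal Z)$. Lemma 1 and Propositions 1 and 2 give

$$
\Lambda(c)\le\ell_h=2haR^{h-1}\le4hR^{\tau/h+(h-1)/2}.
$$

The inequality $\tau/h+(h-1)/2\le\sqrt{2\tau}$ holds at both ends of the interval containing $\tau$, and thus throughout by concavity. Finally, $R^{\sqrt{2\tau}}=2^L$ and $h\le1+\sqrt{2\tau}\le1+L$. ∎

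## 5 When polynomial sensitivity is unavoidable

### 5.1 Doubling the length of a tight path

For distinct rows $y,y'$ and distinct columns $z,z'$, the quantity

$$
\Delta(y,y';z,z')=c_{yz'}+c_{y'z}-c_{yz}-c_{y'z'}
$$

is nonzero by genericity. Its signs are enough to glue tight paths, whatever the sizes of their potentials.

**Lemma 3.** *Let $P$ and $Q$ be tight paths, each with at least one edge, whose only common vertex is a column $z$ that ends both. Suppose that, for all rows $y\in P$ and $y'\in Q$,*

- *$\Delta(y,y';z',z)>0$ for every column $z'\ne z$ of $P$;*
- *$\Delta(y,y';z,z')>0$ for every column $z'\ne z$ of $Q$.*

*Then $P\cup Q$ is tight.*

*Proof.* Shift the potentials of each path so that $u_z=0$. Let $y$ be the neighbor of $z$ in $P$, so that $u_y=c_{yz}$. For a column $z'\ne z$ of $P$ and a row $y'$ of $Q$,

$$
u_{z'}+u_{y'}\le(c_{yz'}-c_{yz})+c_{y'z}<c_{y'z'} .
$$

Columns of $Q$ and rows of $P$ are treated in the same way, using the neighbor of $z$ in $Q$. ∎

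Let $\alpha,\beta\ge2$. We call $c$ *$(\alpha,\beta)$-divisible* if the following holds for all disjoint nonempty row sets $I,I'$ and disjoint nonempty column sets $J,J'$. One can keep at least a fraction $1/\alpha$ of each row set, and at least a fraction $1/\beta$ of each column set, so that $\Delta$ has constant sign on the product of the four subsets.

Set $N=33^{2^{136}}+1$ and $C=136N^2$. We make no attempt to optimize these constants.

**Proposition 3.** *If $c$ is $(\alpha,\beta)$-divisible, then*

$$
\Lambda(c)\ge\tfrac14\,2^{t/C},\qquad\text{where } t=\min\Big(\frac{\log m}{\log\alpha},\frac{\log M}{\log\beta}\Big).
$$

*Proof.* Call a set *$h$-large* if it consists of at least $\alpha^{Ch}$ rows or of at least $\beta^{Ch}$ columns. We prove the following statement by induction on $h\ge0$.

> $(\mathrm A_h)$ Let $I_1,\dots,I_{17}$ be disjoint $h$-large sets on one side, and let $J$ be an $h$-large set on the other side. For some $i<j$, there is a tight path with at least $2^{h+1}$ edges from a vertex of $I_i$ to a vertex of $I_j$, whose other vertices lie in $J\cup I_{i+1}\cup\dots\cup I_{j-1}$.

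Every path with two edges is tight, which gives $(\mathrm A_0)$. Let $h\ge1$. The argument is symmetric in the two sides, so we assume that the $I_i$ are sets of rows.

*Step 1: constant signs.* Split $J$ into $N$ parts of size at least $|J|/(2N)$. Apply divisibility successively to each combination of a pair of row sets and a pair of column parts. There are $136\binom N2\le C/2$ applications, and $2N\le2^{C/2}$. The resulting sets are therefore $(h-1)$-large. For arguments in four distinct sets, the sign of $\Delta$ now depends only on those sets.

*Step 2: ordering the sets.* Choose one representative in each set. By the Erdős–Szekeres theorem [6], a sequence of $k^2+1$ distinct reals has a monotone subsequence with $k+1$ terms. Apply it once for each of the 136 pairs of row representatives $y,y'$. We obtain column parts $J_1,\dots,J_{34}$ such that every difference $c_{yz}-c_{y'z}$ is strictly monotone along their representatives.

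Write $y\prec y'$ when this difference increases. The differences are additive, so $\prec$ is a linear order on the 17 row representatives. Since $17=4^2+1$, five of them are monotone for $\prec$ when read by increasing index. Let $S_1,\dots,S_5$ be their sets, by increasing index. After reversing $J_1,\dots,J_{34}$ if necessary,

$$
\Delta>0\quad\text{on }S_i\times S_{i'}\times J_j\times J_{j'}\quad\text{whenever } i<i' \text{ and } j<j'. \tag{2}
$$

*Step 3: gluing.* Apply $(\mathrm A_{h-1})$, with the sides exchanged, to $(J_1,\dots,J_{17};S_2)$ and to $(J_{18},\dots,J_{34};S_4)$. This gives a tight path $P$ from a column $z_1$ to a column $z_2$, and a tight path $Q$ from $z_3$ to $z_4$. Choose $y_i\in S_i$ for $i=1,3,5$, and concatenate the five tight paths

$$
y_1z_1,\qquad P,\qquad z_2y_3z_3,\qquad Q,\qquad z_4y_5 .
$$

At each junction $z_k$, the rows on the left lie in strictly earlier sets than the rows on the right. The columns on the left lie in strictly earlier parts than $z_k$, and those on the right in strictly later parts. By (2), Lemma 3 applies at the four junctions in turn. The concatenation is tight and has at least $2^{h+1}$ edges. Its ends are in $S_1$ and $S_5$, and its other rows are in $S_2\cup S_3\cup S_4$. This proves $(\mathrm A_h)$.

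If $t<C$, the proposition follows from $\Lambda(c)\ge1$. Otherwise take $h=\lfloor t/C\rfloor-1$. Then $\mathcal Z$ is $h$-large, and $\mathcal Y$ contains 17 disjoint $h$-large sets. Proposition 1 gives $\Lambda(c)\ge2^h\ge2^{t/C-2}$. ∎

### 5.2 Outcomes with many modalities

Set $\kappa=1/(82C)$.

**Theorem 2.** *For $2\le m\le M$,*

$$
\Lambda^*(m,M)\ge\tfrac14\min(m,\log M)^{\kappa}.
$$

*Consequently, along any sequence with $M\ge m\to\infty$,*

$$
\Lambda^*(m,M)=m^{o(1)}\quad\Longleftrightarrow\quad\log M=m^{o(1)} .
$$

*Proof.* We use the following observation. Given an injective real function on the union of two disjoint sets, we can keep at least half of each set so that all values on one lie below all values on the other. To see this, raise a threshold until it first covers at least half of one set, and keep the part of the other set above it.

We claim that every cost with $k\ge2$ rows is $(2,2^{k^2})$-divisible. For each $(y,y')\in I\times I'$, apply the observation to $J,J'$ and the function $z\mapsto c_{yz}-c_{y'z}$. After at most $k^2$ applications, the sign of $\Delta(y,y';z,z')$ no longer depends on $(z,z')$. Fix one remaining pair $(z,z')$, and apply the observation to $I,I'$ and the function $y\mapsto c_{yz'}-c_{yz}$. This proves the claim.

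Let $k=\min(m,\lfloor(\log M)^{1/3}\rfloor)$. If $k=1$, the stated bound is below 1. Otherwise $k\ge\min(m,\log M)^{1/6}$. Restrict $c$ to $k$ rows. Since $(\log M)/k^2\ge\log k$, Proposition 3 gives $\Lambda(c)\ge\frac14k^{1/C}$, which proves the bound.

If $\log M=m^{o(1)}$, then $L=o(\log m)$ in Theorem 1. If not, $\log M\ge m^\varepsilon$ along a subsequence, for some $\varepsilon\in(0,1]$. On that subsequence, $\Lambda^*\ge\frac14m^{\kappa\varepsilon}$. ∎

### 5.3 Costs built from few covariates

**Theorem 3.** *Let $2\le m\le M$, and let $c_{yz}=f_y+g_z+\langle\xi_y,\eta_z\rangle$ be generic, with $\xi_y,\eta_z\in\mathbb R^r$. Then*

$$
\Lambda(c)\ge\tfrac14\,m^{\kappa/(r\log(r+1))}.
$$

*Proof.* We use the following case of a theorem of Fox, Pach and Suk [8, Corollary 1.2]. Let $P_1,\dots,P_4\subset\mathbb R^r$ be disjoint finite sets, and let $F$ be a polynomial that is affine in each of its four vector arguments. If $F\ge0$ on at least half of $P_1\times\dots\times P_4$, then $F\ge0$ on a product of subsets $P_i'\subseteq P_i$ with

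$$
|P_i'|\ge2^{-(r+1)-80r\log(r+1)}|P_i| .
$$

This fraction is at least $(r+1)^{-82r}$.

Here $\Delta=-\langle\xi_y-\xi_{y'},\eta_z-\eta_{z'}\rangle$ is affine in each argument. By genericity, the $\xi_y$ are distinct, and so are the $\eta_z$. A translation of the $\eta_z$ makes the two families disjoint without changing $\Delta$. Taking $F=\Delta$ or $F=-\Delta$ shows that $c$ is $(\alpha,\alpha)$-divisible with $\alpha=(r+1)^{82r}$. Proposition 3 concludes. ∎

**Remark 1.** The cost of [9] is $c_{yz}=\mathbb E[d(X^A,X^B)\mid Y^A=y,Z^B=z]$, where the databases $A$ and $B$ are independent. For any distance $d$, it has the above form with $r=|\mathcal X|$. For the Hamming distance, it is an affine function of

$$
\sum_k\sum_t\mathbb P(X^A_k=t\mid Y^A=y)\,\mathbb P(X^B_k=t\mid Z^B=z),
$$

so $r$ can be taken to be the total number of modalities of the covariates. If this number stays bounded and the cost is generic, its sensitivity is polynomial in $m$, whatever the distributions used to build it.

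## 6 Tuning the cost to the data

We now choose the cost after seeing the instance, and set

$$
\rho(m,M)=\sup_{\text{instances}}\ \min_c\ V_c/V_0 .
$$

Clearly $\rho(m,M)\le\Lambda^*(m,M)$.

**Theorem 4.** *For $2\le m\le M$,*

$$
\tfrac18(\log m-11)\le\rho(m,M)\le7\log(m+M).
$$

### 6.1 Proof of the upper bound

For a greedy cost, $\gamma_c(b)$ is computed by scanning the edges in order and putting as much mass as possible on each. Indeed, suppose that this plan $\gamma'$ differs from $\gamma_c(b)$. Their difference $\gamma'-\gamma_c(b)$ is positive on the earliest edge of its support. It has zero marginals, so this edge lies on a cycle along which its signs alternate. Moving a little mass around that cycle would improve $\gamma_c(b)$.

Take a uniform random order. Call $b$ *nondegenerate* if no nonempty proper set of vertices has equal row and column masses. For such $b$, each edge that receives mass exhausts exactly one vertex, except the last, which exhausts two. These edges form a tight spanning tree $T$. Root it at the last column. The parent of any other vertex is its partner on the edge that exhausts it.

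Put a token on a vertex $v$, and move it to the parent whenever its current vertex is exhausted, until it reaches the root. The number $s$ of unexhausted vertices before a step goes down from $m+M$ to 2. Given the past, the next edge to receive mass is uniform among the edges with two unexhausted ends.

Call a move *slow* if it leaves a side with at least $s/4$ unexhausted vertices. At step $s$, a slow move has probability at most $4/s$. The expected number of slow moves is thus at most $4\ln(m+M)$.

Consider a phase $2^j\le s<2^{j+1}$. One side has at least $2^{j-1}$ unexhausted vertices when $s=2^j$, so every move from that side during the phase is slow. Moves alternate between the sides. The number of moves in the phase is therefore at most one plus twice the number of its slow moves.

The expected depth of $v$ is thus at most $8\ln(m+M)+\log(m+M)\le7\log(m+M)$. A segment starting at a nondegenerate point has only finitely many degenerate points. Taking expectations in (1) gives

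$$
\mathbb E\|\gamma_c(b)-\gamma_c(b')\|_1\le7\log(m+M)\,\|b-b'\|_1 .
$$

This extends to all $b$ by continuity. Summing over $E$ gives $\mathbb EV_c\le7\log(m+M)V_0$, so some order achieves the bound. ∎

### 6.2 Proof of the lower bound

We give zero mass to all but $m$ columns, so we may assume $M=m$. Fix a cost $c$. The idea is that a path in a tight tree can be described with a bounded number of bits per edge on average, so it cannot be short.

*Step 1: the tight trees.* Let $\mathcal A$ be the set of nonnegative integer vectors on $\mathcal Y$ with sum $m-1$. For each $a\in\mathcal A$, there is exactly one tight spanning tree $T_a$ with row degrees $a_y+1$. This is a case of a theorem of Postnikov [14, Section 12]; see also [3] on spanning trees in assignment problems. We include a proof.

Root such a tree at a row $y$, and assign each column to its parent. This plan is $\gamma_c(a+e_y,\mathbf 1)$. As $y$ varies, these plans cover the tree, which gives uniqueness.

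For existence, take a tight spanning tree supporting $\gamma_c(a+\frac1m\mathbf 1,\mathbf 1)$. For an edge $yz$, let $k<m$ be the number of rows on the side of $z$ when this edge is removed. The mass of $yz$ lies in $[0,1]$, is congruent to $-k/m$ modulo 1, and equals 1 if $k=0$. It is therefore $1-k/m$. Summing over the edges at $y$ gives $\deg y=a_y+1$.

*Step 2: labels.* Let $B_v(\ell)$ be the set of columns assigned to row $v$ by $\gamma_c(\ell,\mathbf 1)$. By Step 1, $B_v(a+e_y)$ consists of all neighbors of $v$ in $T_a$, except the one leading to $y$ when $y\ne v$. Fix a row $y_0$. Taking $a=\ell-e_v$ shows that

$$
B_v(\ell-e_v+e_{y_0})\subset B_v(\ell)\qquad\text{if } v\ne y_0\text{ and }\ell_v\ge1. \tag{3}
$$

For $v\ne y_0$ and $0\le k\le a_v$, put $a^k=a-ke_v+ke_{y_0}$. Label each neighbor $z$ of $v$ in $T_a$ by the number of $k$ such that $z\in B_v(a^k+e_{y_0})$. By (3), these sets are nested, with sizes $a_v,\dots,0$. The neighbors of $v$ therefore get the distinct labels $0,\dots,\deg v-1$. Give the neighbors of $y_0$ the labels $0,\dots,\deg y_0-1$ arbitrarily.

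For a row $y$, let $H(a,y)$ be the sum, over rows $v\notin\{y_0,y\}$, of the label of the neighbor $z$ of $v$ leading to $y$. Note that $H(a,y_0)=0$.

Let $y\ne y_0$. By (3), this neighbor $z$ belongs to none of the sets $B_v(a^k+e_y)$. Each $k$ counted by its label thus satisfies $B_v(a^k+e_{y_0})\ne B_v(a^k+e_y)$. This means that $v$ is an interior vertex of the path from $y_0$ to $y$ in $T_{a^k}$. For fixed $v$, a vector $a'$ equals $a^k$ for at most $a'_{y_0}+1$ pairs $(a,k)$, and then $a'_y=a_y$. Hence

$$
\sum_{a\in\mathcal A}(a_y+1)H(a,y)\le\frac12\sum_{a\in\mathcal A}(a_y+1)(a_{y_0}+1)\,d_{T_a}(y_0,y). \tag{4}
$$

Exchanging the sides, fix a column $z_0$, label the neighbors of each column, and define $H'$ in the same way. Draw a uniform tight spanning tree $T$ and a uniform edge $yz$ of $T$. Set

$$
W=\mathbb E[\deg(y_0)\,d_T(y_0,y)],\qquad W'=\mathbb E[\deg(z_0)\,d_T(z_0,z)].
$$

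Given $T$, the row $y$ is drawn proportionally to its degree. So (4) and its transpose give $\mathbb EH\le W/2$ and $\mathbb EH'\le W'/2$.

*Step 3: encoding an edge.* Follow the path that starts at $y_0$ and ends with the edge $yz$. At each step, write as many ones as the label of the next vertex, followed by a zero. Given $T$, this word determines the edge. At most $2^s$ such words have length at most $s$. Summing tail probabilities, the mean length is at least $\log(2m-1)-2\ge\log m-2$.

On the other hand, the length is at most

$$
d_T(y_0,y)+1+H+H'+\sum_{v\in\{y_0,z_0,y,z\}}(\deg v-1).
$$

For $a$ uniform in $\mathcal A$, we have $\mathbb Ea_v<1$. For $k\le m-1$, we also have

$$
\mathbb P(a_v\ge k)=\prod_{j=0}^{k-1}\frac{m-1-j}{2m-2-j}\le2^{-k}.
$$

It follows that $\mathbb E[a_v(a_v+1)]\le4$, and so $\mathbb E(\deg y-1)\le4m/(2m-1)\le3$. The same bounds hold for columns. Therefore $\log m-2\le\frac32W+\frac12W'+9$. Averaging with the transposed inequality gives

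$$
W+W'\ge\log m-11 .
$$

*Step 4: the instance.* For each $a\in\mathcal A$ and $y\ne y_0$, join two covariate values with marginals $\frac1m(a+e_{y_0},\mathbf 1)$ and $\frac1m(a+e_y,\mathbf 1)$ by an edge of weight $(a_{y_0}+1)(a_y+1)$. Add a disjoint transposed copy. This instance does not depend on $c$.

Across such an edge, the marginals are at distance $2/m$ and the optimal plans are at distance $d_{T_a}(y_0,y)/m$. With $\nu=|\mathcal A|(2m-1)/m$, we get $V_c=\nu(W+W')$. Since $\mathbb E\deg y_0<2$, we also get $V_0\le8\nu$. Hence $V_c/V_0\ge(\log m-11)/8$ for every $c$. ∎

## 7 Conclusions and perspectives

The cost can do much of the work of the $L^1$ penalty. A generic cost with sensitivity $m^{o(1)}$ exists exactly when $\log M=m^{o(1)}$. Such costs cannot have bounded rank. No generic cost, even one tuned to the data, removes a worst-case factor of order $\log m$.

These results concern worst-case smoothness and not the recoding error. The cost of Theorem 1 ignores the meaning of the modalities, and its bins are obtained by the probabilistic method. Its entries have up to $mM$ bits, although the optimal plan is computed from their order alone. The constant $\kappa$ is far too small to have numerical significance.

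We have not determined the order of $\Lambda^*(m,m)$. Our bounds are

$$
\tfrac18(\log m-11)\le\Lambda^*(m,m)\le2^{(\sqrt2+o(1))\sqrt{\log m\log\log m}},
$$

and it remains open whether polylogarithmic sensitivity is possible. It would also be useful to know whether $\rho(m,M)=O(\log m)$ for all $M$, and how the best exponent in Theorem 3 depends on $r$.

## References

[1] A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. In *ICALP 2022*, LIPIcs 229, 19:1–19:19, 2022.

[2] M. Bucić, M. Kwan, A. Pokrovskiy, B. Sudakov, T. Tran, and A. Z. Wagner. Nearly-linear monotone paths in edge-ordered graphs. *Israel Journal of Mathematics*, 238:663–685, 2020.

[3] S. Caracciolo, G. Sicuro, and A. Sportiello. Spanning trees in the assignment problem: two theorems and two conjectures. arXiv:2608.22308, 2026.

[4] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

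[5] J. A. De Loera, J. Rambau, and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

[6] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[7] W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.

[8] J. Fox, J. Pach, and A. Suk. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. *SIAM Journal on Computing*, 45(6):2199–2223, 2016. arXiv:1502.01730.

[9] V. Garès and J. Omer. Regularized optimal transport of covariates and outcomes in data recoding. *Journal of the American Statistical Association*, 117(537):320–333, 2022.

[10] A. González-Sanz and M. Nutz. Stability of quadratically regularized optimal transport. arXiv:2605.27883, 2026.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

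[12] A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 317–327, 1963.

[13] W. Kuszmaul. Strongly history-independent storage allocation: new upper and lower bounds. In *FOCS 2023*.

[14] A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009(6):1026–1106, 2009.
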